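# On the Use of Memory after a Rejected Step in the Nonmonotone Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai proposed, on numerical grounds, to apply the nonmonotone test of Grippo, Lampariello, and Lucidi only to the first trial steplength and then to backtrack with the Armijo test. We show that this modification can decide whether the exact Newton method converges. For each backtracking factor and each Armijo constant below $1/2$, we construct a strictly convex polynomial in two variables whose Hessian is singular at only one point. With the Armijo rule or Dai's rule, the Newton method finds its minimizer from every starting point. With the original rule and any memory $M\ge2$, it approaches a cycle of two nonstationary points from an open set of starting points. If the safeguard $\|d_k\|\le c_2\|g_k\|$ is imposed, a similar smooth function requires $\Omega(c_2)$ iterations with the original rule and $O(\log\log c_2)$ with Dai's rule, for a fixed small tolerance. We also determine the worst-case order of the Newton method for every rule whose memory does not increase during backtracking, on uniformly convex functions with large condition number $\kappa$ and no bound on third derivatives. The order is $M\kappa^2$ for the original rule and $\kappa^2+M\kappa$ for Dai's rule, which is optimal among these rules when the first trial has memory $M$.

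**Key Words.** Unconstrained optimization, Newton method, Armijo line search, nonmonotone line search, counterexample, R-linear convergence.

## 1. Introduction

The nonmonotone line search was designed in Ref. 1 to let the Newton method take its unit step more often. Dai (Ref. 2) observed that it sometimes makes this method much slower, and obtained better numerical results by switching the memory off once the first trial has been rejected. His closing remarks suggest that, for some methods, the second trial might better keep a small memory. The convergence theorems of Ref. 2 do not distinguish among these choices. Our aim is to find out how much they differ.

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

with $f$ continuously differentiable, and the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge0, \tag{2}$$

where $d_k$ is a descent direction. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A run that reaches $g_k=0$ stops and is regarded as convergent.

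Fix $\sigma,\delta\in(0,1)$. A *profile* is a sequence of integers

$$M=M_0\ge M_1\ge M_2\ge\cdots\ge1.$$

Given a first trial $\bar\alpha_k\ge\lambda_1>0$, the associated line search sets $\alpha_k=\bar\alpha_k\sigma^h$, where $h\ge0$ is the least integer such that

$$f(x_k+\bar\alpha_k\sigma^hd_k)\le\max_{0\le j\le\min\{k,M_h-1\}}f_{k-j}+\delta\bar\alpha_k\sigma^hg_k^Td_k. \tag{3}$$

In particular, $f_k\le f_0$ for all $k$. The Armijo rule (Ref. 3) has the profile $(1,1,\ldots)$. The original rule of Ref. 1, with its usual full window, has the profile $(M,M,\ldots)$. Dai's rule has the profile $(M,1,1,\ldots)$. We call a profile *fading* if $M_h=1$ for all large $h$, and *persistent* otherwise.

The standard conditions on the directions are

$$g_k^Td_k\le-c_1\|g_k\|^2, \tag{4}$$

$$\|d_k\|\le c_2\|g_k\|, \tag{5}$$

with $c_1,c_2>0$. Under these conditions, Ref. 2 proves global convergence, and R-linear convergence for uniformly convex functions. It also obtains $\liminf\|g_k\|=0$ when (5) is replaced by at most linear growth of $\|d_k\|^2$. A stricter test after the first rejection is used in Ref. 4 as well. Later rate and complexity estimates for nonmonotone methods are given in Refs. 5–7; for instance, Ref. 5 obtains one contraction per $M$ iterations. These are upper bounds. To our knowledge, no separation between Dai's rule and the original one has been proved.

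Without safeguards, the Newton method can fail even with a monotone line search. This was shown by Mascarenhas (Ref. 8) and, for twice continuously differentiable strictly convex functions, by Jarre and Toint (Ref. 9). Our example differs in that the function is a convex polynomial, the monotone method converges from every point, and memory alone causes failure on an open set. Building a polynomial around a prescribed asymptotic cycle is an idea used by Dai for the BFGS method (Ref. 10).

Section 2 shows that, under (4), fading profiles inherit convergence from the Armijo rule. Section 3 shows that no persistent profile does so, and that a large gap remains when safeguards are added. Section 4 gives matching upper and lower bounds for all profiles on uniformly convex functions. Section 5 discusses the results.

## 2. Fading Memory for General Functions

Call iteration $k$ *exceptional* if its accepted step violates the Armijo condition

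$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k. \tag{6}$$

A trial rejected by (3) is also rejected by the Armijo test. Hence, a nonexceptional iteration takes exactly the step of the Armijo rule.

**Theorem 2.1.** Suppose that $f\ge f_*$, that (4) holds, and that $M_h=1$ for $h>h_0$. If $\|g_j\|\ge\epsilon>0$ for all $j<k$, then the number $n_k$ of exceptional iterations $j<k$ satisfies

$$n_k\le M(f_0-f_*)/(\delta c_1\lambda_1\sigma^{h_0}\epsilon^2). \tag{7}$$

Consequently, either

$$\liminf_{k\to\infty}\|g_k\|=0, \tag{8}$$

or all but finitely many steps are those of the Armijo rule.

**Proof.** Let $\tau$ be the denominator in (7). We prove by induction that

$$f_j\le f_0-\tau n_j/M,\qquad 0\le j\le k.$$

The case $j=0$ is clear. If iteration $j$ is not exceptional, then $f_{j+1}\le f_j$ and $n_{j+1}=n_j$. If it is exceptional, it was accepted with $h\le h_0$. By (3)–(4), $f_{j+1}\le f_i-\tau$ for some $i$ with $j+1-M\le i\le j$. Since $n_i\ge n_{j+1}-M$, the induction is complete. Taking $j=k$ gives (7). If (8) fails, then (7) holds for all $k$ with a single $\epsilon$. □

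**Corollary 2.1.** Suppose that $f$ is bounded below, that (4) holds, and that the profile is fading. Then (8) holds in each of the following cases:

(a) $d_k$ and $\bar\alpha_k$ depend only on $x_k$, and the Armijo version of the method gives (8) from every starting point;

(b) $\nabla f$ is Lipschitz continuous and $\sum_k1/\|d_k\|^2=+\infty$.

**Proof.** If (8) fails, a tail of the run is an Armijo run. This excludes (a). In case (b), with Lipschitz constant $L$, the Armijo steps satisfy

$$\alpha_k\ge\min\{\lambda_1,\ 2\sigma(1-\delta)|g_k^Td_k|/(L\|d_k\|^2)\}.$$

Each therefore decreases $f$ by at least a constant multiple of $\min\{1,1/\|d_k\|^2\}$. These numbers are not summable, a contradiction. □

For Dai's rule, part (b) weakens the growth condition in Theorem 2.2 of Ref. 2. We show next that both parts are false for every persistent profile.

## 3. Failure of the Newton Method with Persistent Memory

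From now on, $\delta<1/2$ and $\bar\alpha_k=1$. The *Newton method* uses $d_k=d(x_k)$, where

$$d(z)=-\nabla^2f(z)^{-1}\nabla f(z),$$

and uses $d_k=-g_k$ if the Hessian is singular. The *safeguarded Newton method* also uses $-g_k$ whenever the Newton direction violates (4) or (5). This is the safeguard of Refs. 1–2. We write $\mathcal N(z)=z+d(z)$.

Let $z=(\xi,\eta)\in R^2$, $P_0=(0,0)$, and $P_1=(1,0)$. We call $f\in C^\infty(R^2)$ *admissible* if it is coercive, $\nabla f(P_0)\ne0$, and on each bounded set

$$\nabla^2f(z)\succeq c\|z\|^2I,\qquad\text{for some }c>0. \tag{9}$$

Such a function is strictly convex and has a positive definite Hessian at its minimizer.

The examples are assembled from two local models,

$$\varphi_0(z)=\eta+\eta^2/2+\xi\eta^2/2+\xi^2\eta^2+\xi^4/12, \tag{10}$$

$$\varphi_1(z)=[\xi^2+p(\xi)\eta^2]/2+K\eta^3/3. \tag{11}$$

Here, $K$ is a constant and $p$ is smooth near $1$, with $p(1)=1$. The unit Newton step for $\varphi_1$ leads from $P_1$ down to $P_0$. At suitable points near $P_0$, the Newton direction for $\varphi_0$ is very long and almost orthogonal to the gradient. A heavily backtracked step then has to produce almost no decrease relative to the reference value, so it can climb back toward $P_1$.

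**Lemma 3.1.** There is an admissible function $F$, with bounded Hessian, that equals $\varphi_i$ near $P_i$ for $i=0,1$. There is also an admissible polynomial with the same derivatives as $F$, up to order four, at $P_0$ and $P_1$.

**Proof.** We have

$$\nabla^2\varphi_0=\begin{pmatrix}\xi^2+2\eta^2&\eta+4\xi\eta\\ \eta+4\xi\eta&1+\xi+2\xi^2\end{pmatrix}. \tag{12}$$

The determinant is $\|z\|^2+O(\|z\|^3)$ and the trace is $1+O(\|z\|)$. Thus, $\varphi_0$ satisfies (9) near $P_0$. Also, $\nabla^2\varphi_1(P_1)=I$. The tangent planes of the two models at $P_0$ and $P_1$ are

$$\ell_0(z)=\eta,\qquad \ell_1(z)=\xi-1/2.$$

We use the standard smoothed maximum

$$a\vee b=[a+b+\psi(a-b)]/2,$$

where $\psi$ is smooth and convex and equals $|t|$ outside an interval about $0$, taken as small as needed. The Hessian of $a\vee b$ is a convex combination of those of $a$ and $b$, plus a positive semidefinite matrix.

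For small $r>0$, put

$$v_i(z)=\ell_i(z)+10r\left[(\|z-P_i\|^2+r^2)^{1/2}-6r/5\right].$$

This function has a positive definite Hessian, and $v_i(P_i)<\varphi_i(P_i)$. On the circle $\|z-P_i\|=r$, we have $v_i>\ell_i+2r^2>\varphi_i$. Define $F_i=\varphi_i\vee v_i$ inside the circle and $F_i=v_i$ outside. Then $F_i$ is smooth and equals $\varphi_i$ near $P_i$. As $r\to0$,

$$F_0(P_1)\to0<1/2=F_1(P_1),\qquad F_1(P_0)\to-1/2<0=F_0(P_0).$$

Hence, for small $r$, the function $F_0\vee F_1$ equals $\varphi_i$ near $P_i$. Its Hessian is bounded, and positive definite except at $P_0$. To obtain $F$, add a smooth convex function with bounded Hessian that vanishes for $\|z\|\le2$ and grows quadratically.

For the second assertion, fix a linear Hermite interpolation operator $J$. It assigns to a function a polynomial of bounded degree with the same derivatives up to order four at $P_0$ and $P_1$, and depends only on these derivatives. Let $D=\{\|z\|\le3\}$, let $Q$ be a polynomial close to $F$ in $C^4(D)$, and set

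$$V_n(z)=(\|z\|/2)^{2n},\qquad f=Q+V_n+J(F-Q-V_n),\qquad n\ge3.$$

This polynomial has the required derivatives. The derivatives of $V_n$ up to order four vanish at $P_0$ and tend to zero at $P_1$. Hence, by choosing first $Q$ and then $n$, we can make $f-V_n-F$ arbitrarily small in $C^4(D)$. Its derivatives up to order four vanish at $P_0$, so the norm of its Hessian on $D$ is at most an arbitrarily small multiple of $\|z\|^2$. Since $V_n$ is convex, $f$ satisfies (9) on $D$.

Outside $D$, we use

$$\nabla^2V_n\succeq(n/2)(\|z\|/2)^{2n-2}I.$$

The degree and coefficients of $f-V_n$ stay bounded as $n\to\infty$. For large $n$, therefore, $f$ is coercive and has a positive definite Hessian outside $D$. □

The next lemma shows that admissible functions are easy for fading profiles.

**Lemma 3.2.** Let $f$ be admissible and let the profile be fading.

(a) The Newton method converges Q-quadratically to the minimizer from every starting point.

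(b) Let $\mathcal L$ be a level set of $f$ and let $\epsilon>0$. For $x_0\in\mathcal L$, $c_1\le1$, and $c_2\ge16$, the safeguarded method reaches $\|g_k\|<\epsilon$ within $C\log\log c_2$ iterations, where $C$ is independent of $x_0,c_1,c_2$.

**Proof.** The iterates stay in a compact level set $\mathcal L$, on which $\nabla^2f\preceq LI$ for some $L\ge1$. Thus, both methods satisfy (4) with constant $1/L$. Below, $c$ and $C$ denote positive constants independent of $x_0,c_1,c_2$.

Consider an Armijo step along the Newton direction $d$ from a point $z\in\mathcal L\setminus\{P_0\}$ whose gradient satisfies $\|g\|\ge\epsilon$. Put $\nu=-g^Td$ and $\omega=\nu/\|d\|$. Since $\nu\ge\epsilon^2/L$, and $\nu\ge c\|z\|^2\|d\|^2$ by (9), we have

$$\omega\ge c\|z\|.$$

For $\alpha\le1$ and $\alpha\|d\|\le1$, the Taylor formula gives

$$f(z+\alpha d)\le f(z)-\alpha\nu/2+C(\alpha\|d\|)^3. \tag{13}$$

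As $\delta<1/2$, every rejected trial step has length at least $\min\{1,c\sqrt\omega\}$. Moreover, $\|d\|\ge\epsilon/L$, and $\omega\le\|g\|$ is bounded. The new point $\hat z$ therefore satisfies

$$\|\hat z-z\|\ge c\sqrt\omega,\qquad f(z)-f(\hat z)\ge c\omega^{3/2}. \tag{14}$$

It follows that there is $r\in(0,1)$ such that

$$\|\hat z\|\ge c\|z\|^{1/2}-\|z\|\ge\|z\|^{2/3},\qquad\text{if }0<\|z\|<r. \tag{15}$$

Call these steps *inner*. By (15), there cannot be infinitely many inner steps in succession. Every other Armijo step with $\|g\|\ge\epsilon$ decreases $f$ by a fixed positive amount. For Newton directions, this follows from (14); for $-g$, it follows from the local Lipschitz continuity of $\nabla f$.

Thus, every Armijo run satisfies (8), and by Corollary 2.1 so does every run with a fading profile. Some iterates then come arbitrarily close to the minimizer. There, $\nu\ge c\|d\|^2$ and $d$ is small, so (13) shows that unit steps are accepted. The local quadratic convergence of the Newton method proves (a).

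In (b), an inner step also has $\omega\ge\epsilon/(Lc_2)$. By (14)–(15), it ends at a point with

$$\|\hat z\|\ge\|\hat z-z\|/2\ge c/\sqrt{c_2}.$$

Repeated use of (15) then limits any succession of inner steps to $C\log\log c_2$. By (7), at most $C$ exceptional steps occur before the tolerance is reached. Each stretch without exceptional steps contains at most $C$ steps that are not inner. This proves (b). □

We now compute the two halves of the cycle.

**Lemma 3.3.**

(a) Let a smooth $f$ have the same derivatives as $\varphi_0$ at $P_0$ up to order four. Let

$$z=(\xi,u/s),\qquad|\xi|<u^{3/2},\qquad3/4\le s\le5/4. \tag{16}$$

Then, uniformly as $u\to0^+$,

$$d(z)=(s/u+O(1),\,-2+O(u)),\qquad-\nabla f(z)^Td(z)=2+O(u), \tag{17}$$

$$z+ud(z)=(s+O(u),\ u(1/s-2)+O(u^2)). \tag{18}$$

(b) Put $w(\xi)=\xi p'(\xi)/p(\xi)$. Near $P_1$, the Newton map of $\varphi_1$ is

$$\mathcal N(\xi,\eta)=\left(O(\eta^2),\ w\eta+K(1-2w)\eta^2/p+O(|\eta|^3)\right), \tag{19}$$

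where $p$ and $w$ are evaluated at $\xi$.

**Proof.** In (a), write $\eta=u/s$. By (10) and (12),

$$f_\xi=O(u^2),\qquad f_\eta=1+O(u),$$

$$f_{\xi\xi}=2\eta^2+O(u^3),\qquad f_{\xi\eta}=\eta+O(u^2),\qquad f_{\eta\eta}=1+O(u).$$

Therefore,

$$d(z)=\frac{(\eta+O(u^2),\ -2\eta^2+O(u^3))}{\eta^2+O(u^3)},$$

which gives (17)–(18).

In (b), we have $\mathcal N(z)=H^{-1}(Hz-\nabla\varphi_1)$, where

$$H=\begin{pmatrix}1+p''\eta^2/2&p'\eta\\p'\eta&p+2K\eta\end{pmatrix},\qquad Hz-\nabla\varphi_1=\begin{pmatrix}(\xi p''+p')\eta^2/2\\ \xi p'\eta+K\eta^2\end{pmatrix}.$$

The first component of $\mathcal N$ is $O(\eta^2)$. The second is $(\xi p'\eta+K\eta^2)/(p+2K\eta)+O(|\eta|^3)$. Expanding the quotient gives (19). □

**Theorem 3.1.** For any $\sigma\in(0,1)$ and $\delta\in(0,1/2)$, there are an admissible polynomial $f$ on $R^2$ and a nonempty open set $U$ for which the Newton method behaves as follows.

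(a) With any fading profile, in particular the Armijo rule or Dai's rule, it converges Q-quadratically to the minimizer from every starting point.

(b) With any persistent profile, in particular the original rule with $M\ge2$, and any $x_0\in U$, all the Hessians $\nabla^2f(x_k)$ are positive definite and

$$x_{2l}\to P_1,\qquad x_{2l+1}\to P_0,\qquad\|g_k\|\to1.$$

**Proof.** Put $\theta=\sigma^{3/4}$, and let $f$ be the polynomial of Lemma 3.1 for

$$K=0,\qquad p(\xi)=1-\sigma(\xi-1)+\sigma(2+\theta+\sigma)(\xi-1)^2/2.$$

Part (a) is Lemma 3.2(a).

For (b), note that $w(1)=-\sigma$ and $w'(1)=\sigma(1+\theta)$. Hence, for $s=1+e$,

$$(1/s-2)w(s)=\sigma(1-\theta e)+O(e^2). \tag{20}$$

For small $u>0$, define the nonempty open set

$$\Omega_u=\{(\xi,u/(1+e)):\ |\xi|<u^{3/2},\ u^{4/5}<e<u^{2/3}\}.$$

Given $z\in\Omega_u$, let

$$y=z+ud(z),\qquad z'=\mathcal N(y),\qquad y'=z'+\sigma u\,d(z').$$

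All estimates below are uniform over $\Omega_u$.

By (18), $\|y-P_1\|=O(u^{2/3})$. Since $f-\varphi_1$ vanishes to fifth order at $P_1$, its gradient and Hessian at $y$ are $O(u^2)$. Thus, (19) applies to $f$ at $y$ with an additional error $O(u^2)$. Using (18), (20), and $e^2\le u$, we obtain

$$z'=\left(O(u^2),\ \sigma u/(1+e')\right),\qquad e'=\theta e+O(u).$$

Now $u/e<u^{1/5}$ and $\sigma^{4/5}<\theta<\sigma^{2/3}$. Consequently, for all small $u$,

$$z'\in\Omega_{\sigma u}. \tag{21}$$

Since $f(P_1)=1/2$ and $\nabla f(P_1)=(1,0)$, relation (18) gives

$$f(y)=1/2+e+O(u),\qquad f(y')=1/2+\theta e+O(u).$$

Together with (17) and $u=o(e)$, this yields

$$f(y')<f(y)+\delta\sigma u\,\nabla f(z')^Td(z'). \tag{22}$$

Let $u$ be a sufficiently small power of $\sigma$. Suppose that a run with $f_0<1/(2\sigma)$ has reached $y$. We check that its next two points are $z'$ and $y'$.

As $u\to0$,

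$$f(y)\to1/2,\qquad f(z')\to0,\qquad\nabla f(y)^Td(y)\to-1.$$

Hence, the unit step from $y$ satisfies (6) strictly and leads to $z'$.

At $z'$, by (17), every trial $\alpha\ge u$ gives a point whose first coordinate is at least $1/\sigma+o(1)$. By convexity, $f\ge\ell_1$, so the value there is at least

$$1/\sigma-1/2+o(1)>1/(2\sigma)>f_0. \tag{23}$$

All these trials are rejected. The next trial is $\sigma u$. The profile is persistent, so its reference value is at least $f(y)$, and (22) shows that it is accepted.

By (21), the argument can be repeated with $(z',\sigma u)$ in place of $(z,u)$. This proves the assertions of (b) for $x_0=y$. The only requirements on $x_0$ were that $\mathcal N(x_0)\in\Omega_{\sigma u}$, that $f_0<1/(2\sigma)$, and that the first two steps satisfy the strict inequalities above. By continuity, they hold on a neighborhood $U$ of $y$, independent of the profile. □

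The same proof applies to the function $F$ of Lemma 3.1, whose gradient is globally Lipschitz continuous. Along the failing runs, (4) holds and $\|d_{2l}\|\to1$. Thus, each part of Corollary 2.1 is valid for a profile if and only if that profile is fading.

In this example, $\|d_{2l+1}\|\to\infty$, so a safeguard would eventually intervene. Safeguards restore convergence, but they do not close the gap between the rules.

**Theorem 3.2.** For any $\sigma\in(0,1)$ and $\delta\in(0,1/2)$, there are an admissible function $f$ and a constant $c>0$ such that the safeguarded Newton method behaves as follows, for all $c_1\le1/2$ and all sufficiently large $c_2$.

(a) For a fixed fading profile and a fixed $\epsilon>0$, it reaches $\|g_k\|<\epsilon$ within $O(\log\log c_2)$ iterations from every $x_0$ with $f_0\le1$.

(b) There is an $x_0$ with $f_0\le1$ from which, for every persistent profile, $\|g_k\|\ge1/2$ for all $k\le c\,c_2$.

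**Proof.** Let $f$ be the function $F$ of Lemma 3.1 for $p(\xi)=\xi/(2\xi-1)$ and a large $K$, to be chosen. Part (a) is Lemma 3.2(b).

Now $w(s)=-1/(2s-1)$, so $(1/s-2)w(s)=1/s$. For $z$ as in (16), with $s$ near $1$, put

$$y=z+ud(z),\qquad z'=\mathcal N(y),\qquad y'=z'+ud(z').$$

By (18)–(19), $z'=(O_K(u^2),u/s')$, where

$$s'=s-[KB(s)+O(1)]u+O_K(u^2),\qquad B(s)=(1-2s)^2[1-2w(s)]/p(s).$$

Note that $B(1)=3$. Also,

$$f(y)=s^2/2+O(u)+O_K(u^2),\qquad f(y')=(s')^2/2+O(u)+O_K(u^2).$$

Only the terms marked $O_K$ have constants depending on $K$; the others come from $\varphi_0$ and $p$.

Choose $K$ large. Then choose $e_0\in(0,1/5)$ so small that three conditions hold for $s\in[1-e_0,1]$: $f=\varphi_1$ near $(s,0)$, $|B(s)-3|<1/2$, and $s/\sigma-1/2>1/(2\sigma)$. For these $s$ and all small $u$, we get

$$2Ku\le s-s'\le4Ku,\qquad f(y')<f(y)+\delta u\nabla f(z')^Td(z'). \tag{24}$$

Let $u$ be the smallest power of $\sigma$ with $u\ge2/c_2$. Start from the point $y$ associated with $z=(0,u)$, so that $s=1$ and $f_0=1/2+O(u)$.

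The safeguard is inactive at the points $y$, where $\nabla f$ and $-d$ both equal $(s,0)+o(1)$. It is inactive at the points $z'$ by (17). The unit step from $y$ is accepted, because it decreases $f$ by $s^2/2+o(1)$, while (6) asks for $\delta s^2+o(1)$. If $s'\ge1-e_0$, the trials $\alpha\ge u/\sigma$ from $z'$ are rejected as in (23), and $u$ is accepted by (24).

The cycle is therefore repeated at least $e_0/(4Ku)-1$ times, with $\|g_k\|\ge1/2$ throughout. Since $u<2/(\sigma c_2)$, part (b) follows. □

## 4. Relations between the Memory Profile and the R-Linear Rate

In this section, $f$ is twice continuously differentiable with

$$\mu I\preceq\nabla^2f\preceq LI,\qquad\mu>0,\qquad\kappa=L/\mu, \tag{25}$$

and $f_*$ is its minimum value. Let $h_*$ be the least nonnegative integer with $\sigma^{h_*}\le1/\kappa$, and define

$$T=\kappa\max_{0\le h\le h_*}M_h\sigma^{-h}. \tag{26}$$

We show that $T$ determines the worst-case rate. The upper bound allows approximate Hessians.

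**Theorem 4.1.** Suppose that (25) holds, $\delta<1/2$, $\bar\alpha_k=1$, and $d_k=-H_k^{-1}g_k$, where $H_k$ is symmetric and $\mu I\preceq H_k\preceq LI$. Then, for every profile,

$$f_k-f_*\le\exp[-\delta k/(2T)]\,(f_0-f_*). \tag{27}$$

**Proof.** Take $f_*=0$ and put $\nu_k=-g_k^Td_k$. Then

$$\nu_k\ge\|g_k\|^2/L\ge2f_k/\kappa,\qquad\|d_k\|^2\le\nu_k/\mu,$$

and hence

$$f(x_k+\alpha d_k)\le f_k-\alpha\nu_k+\kappa\alpha^2\nu_k/2.$$

It follows that the accepted index satisfies $h\le h_*$, and that $f_{k+1}\le\kappa\nu_k$. By (3),

$$(1+\delta\sigma^h/\kappa)f_{k+1}\le f_{k+1-j}$$

for some $1\le j\le\min\{k+1,M_h\}$. We have $\sigma^h/\kappa\ge j/T$, and $1+t\ge e^{t/2}$ on $[0,1]$. Thus,

$$f_{k+1}\le\exp[-\delta j/(2T)]f_{k+1-j},$$

and (27) follows by induction. □

The lower bound holds for the exact Newton method in two variables. It starts from a zigzag on a quadratic, as do the worst-case examples for exact line searches in Ref. 11. The Hessians at the iterates are then prescribed by local perturbations, in the spirit of Refs. 8–9. The additional task here is to make the line search reject all longer trials, although they may have longer memories.

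**Theorem 4.2.** There are constants $\kappa_0$ and $C$, depending only on $\sigma$, with the following property. For every $\delta<1/2$, $\kappa\ge\kappa_0$, profile, and integer $N\ge1$, there are $f\in C^\infty(R^2)$ with $I\preceq\nabla^2f\preceq\kappa I$ and a nonoptimal $x_0$ for which the Newton method gives

$$f_k-f_*\ge(1/2)\exp(-Ck/T)\,(f_0-f_*),\qquad0\le k\le N. \tag{28}$$

**Proof.** Put

$$\gamma=28/(1-\sigma)^2,\qquad b=\kappa/(11+4\gamma),$$

and take $\kappa_0$ so that $b\ge120$. Among the indices with $\sigma^h\ge120/b$, choose $h$ maximizing $M_h\sigma^{-h}$. Set

$$\alpha=\sigma^h,\qquad m=M_h,\qquad\beta=\alpha/b,\qquad t=\sqrt{\beta/(2b)}.$$

The number of indices in (26) excluded from this choice is bounded in terms of $\sigma$. Since the profile is nonincreasing,

$$T\le C'm/\beta, \tag{29}$$

where $C'$ depends only on $\sigma$.

We first prescribe the run. Let $A=\operatorname{diag}(2,b)$ and $q(z)=z^TAz/2$. Define

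$$\rho_0=1-\beta,\qquad\rho_k=1-\beta/m\quad(k\ge1),\qquad a_k=\prod_{j<k}\rho_j,$$

$$x_k=a_k(1,(-1)^kt),\qquad g_k=Ax_k,\qquad s_k=x_{k+1}-x_k,\qquad d_k=s_k/\alpha.$$

Then $q(x_k)=a_k^2(1+\beta/4)$ and $-g_k^Ts_k=a_k^2[2(1-\rho_k)+\beta(1+\rho_k)/2]$. Direct calculation gives

$$\beta a_k^2/2\le-g_k^Ts_k\le3\beta a_k^2,\qquad\|g_k\|^2\le9a_k^2/2,\qquad\|s_k\|^2\le3\beta a_k^2/b. \tag{30}$$

With $\nu_k=-g_k^Td_k$, the positive semidefinite matrix

$$H_k=g_kg_k^T/\nu_k+b(I-d_kd_k^T/\|d_k\|^2)$$

satisfies $H_kd_k=-g_k$. By (30),

$$\operatorname{tr}H_k\le10b,\qquad\det H_k=b\nu_k/\|d_k\|^2\ge\alpha b^2/6\ge20b.$$

Hence, $2I\preceq H_k\preceq10bI$.

Next, we construct the function. Choose a smooth $\omega$ on $R$ that vanishes on $(-\infty,0]$ and satisfies

$$0\le\omega''\le\gamma b,\qquad\omega(v)\ge\gamma bv^2/4\quad\text{for }v\ge2ta_N(1/\sigma-1).$$

Put $W(z)=\omega(\eta-t\xi)+\omega(-\eta-t\xi)$. Then $0\preceq\nabla^2W\preceq4\gamma bI$, and $W$ vanishes with all its derivatives at the origin and at each $x_k$.

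The trials preceding $\alpha$ lead to the points $x_k+rs_k$, with $r=\sigma^{-i}$ and $1\le i\le h$. At such a point, one argument of $\omega$ equals $2ta_k(r-1)$. Since $r-1\ge(1-\sigma)r$, we have $W\ge14r\beta a_k^2$ there, for $k<N$. By the convexity of $q$ and (30),

$$(q+W)(x_k+rs_k)\ge q(x_k)+11r\beta a_k^2. \tag{31}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|v\chi'(v)|+|v^2\chi''(v)|\le\epsilon$. Such a function exists for every $\epsilon>0$: take a slowly varying function of $\log v$. Define

$$f(z)=q(z)+W(z)+\frac12\sum_{k<N}\chi(\|z-x_k\|/\tau)\,(z-x_k)^T(H_k-A)(z-x_k).$$

Choose $\tau$ so small that the closed discs of radius $\tau$ about these $x_k$ are disjoint and avoid the origin, $x_N$, and the finitely many points in (31). This is possible because $W>0$ at the latter points.

In the $k$th disc,

$$\nabla^2f=(1-\chi)A+\chi H_k+\nabla^2W+E,$$

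where $\|E\|=O(\epsilon b)$ independently of $\tau$. For small $\epsilon$, we have $\|E\|\le1$, so $I\preceq\nabla^2f\preceq\kappa I$ everywhere. The minimizer is the origin, with $f_*=0$. For $k<N$, the value, gradient, and Hessian of $f$ at $x_k$ are $q(x_k)$, $g_k$, and $H_k$. Thus, $d_k$ is the exact Newton direction.

It remains to check the line search. By the choice of $h$, the trial $r\alpha$ has memory $M_{h-i}\le rm$. The numbers $1-\rho_j$ in its window have sum at most $\beta+r\beta\le2r\beta$. Since $\rho_j^{-2}\le\exp[4(1-\rho_j)]$ and $r\beta\le1/120$, its reference value is at most

$$f_ke^{8r\beta}\le f_k+9r\beta a_k^2.$$

By (31), this trial is rejected.

For the trial $\alpha$, the reference value is $f_l$, with $l=\max\{0,k+1-m\}$. Since $\sum_{j=l}^k(1-\rho_j)\ge\beta$, relation (30) gives

$$f_l-f_{k+1}\ge(1-e^{-2\beta})f_l\ge(3/2)\beta a_k^2\ge-\delta g_k^Ts_k.$$

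This trial is accepted, and the method generates $x_0,\ldots,x_N$. Finally,

$$f_k/f_0=a_k^2\ge(1/2)\exp(-4\beta k/m),$$

which with (29) proves (28). □

For $\kappa\ge\kappa_0$ and $\epsilon\le1/4$, the worst-case number of Newton iterations needed to reach $f_k-f_*\le\epsilon(f_0-f_*)$ is therefore $\Theta(T\log(1/\epsilon))$. The constants depend only on $\sigma$ and $\delta$. Table 1 evaluates (26) for several rules.

**Table 1.** Comparison of the rules, with $2\le M'\le M$.

| Rule | Profile | Fading | Order of $T$ |
|---|---|---|---|
| Armijo | $(1,1,\ldots)$ | yes | $\kappa^2$ |
| Original | $(M,M,\ldots)$ | no | $M\kappa^2$ |
| Dai | $(M,1,1,\ldots)$ | yes | $\kappa^2+M\kappa$ |
| Small memory for the second trial | $(M,M',1,\ldots)$ | yes | $\kappa^2+M\kappa$ |
| Small memory for all later trials | $(M,M',M',\ldots)$ | no | $M'\kappa^2+M\kappa$ |
| Memory proportional to the step | $M_h=\lceil M\sigma^h\rceil$ | yes | $\kappa^2+M\kappa$ |

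Every profile with $M_0=M$ has $T\ge\kappa\max\{M,\kappa\}$. Hence, none of them improves on the order of Dai's rule.

## 5. Discussion and Conclusions

Memory at the first trial and memory deep in the backtracking have different effects. Under sufficient descent, an increase accepted at the first trial must stay below the reference value by a fixed multiple of $\|g_k\|^2$. An increase accepted after many reductions may stay below it by almost nothing, and so undo the progress of the preceding steps. Theorems 3.1, 3.2, and 4.2 exploit this difference.

The results also bear on the closing remark of Ref. 2. Giving the second trial some memory preserves both the convergence guarantees of Section 2 and the worst-case order of Dai's rule. Keeping even a memory of two for all later trials loses those guarantees. The profile $\lceil M\sigma^h\rceil$ is a more permissive choice that preserves both.

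These conclusions have limits. The polynomial of Theorem 3.1 depends on $\sigma$, and we have not estimated its degree. We do not claim that its mechanism is the one at work on the test problems of Ref. 2. The third derivatives in Theorem 4.2 are not bounded uniformly, and the sharp order under a prescribed Lipschitz constant for the Hessian is not determined here. Finally, worst-case bounds do not measure the gains that memory brings on favorable problems, so the choice among fading profiles still calls for numerical study.

## References

1. Grippo, L., Lampariello, F., and Lucidi, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
2. Dai, Y. H., *On the Nonmonotone Line Search*, Journal of Optimization Theory and Applications, Vol. 112, pp. 315–330, 2002.
3. Armijo, L., *Minimization of Functions Having Lipschitz Continuous First Partial Derivatives*, Pacific Journal of Mathematics, Vol. 16, pp. 1–3, 1966.
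4. Dai, Y. H., and Zhang, H., *Adaptive Two-Point Stepsize Gradient Algorithm*, Numerical Algorithms, Vol. 27, pp. 377–385, 2001.
5. Hager, W. W., Phan, D. T., and Zhang, H., *Gradient-Based Methods for Sparse Recovery*, SIAM Journal on Imaging Sciences, Vol. 4, pp. 146–165, 2011.
6. Cartis, C., Sampaio, P. R., and Toint, P. L., *Worst-Case Evaluation Complexity of Non-Monotone Gradient-Related Algorithms for Unconstrained Optimization*, Optimization, Vol. 64, pp. 1349–1361, 2015.
7. Grapiglia, G. N., and Sachs, E. W., *A Generalized Worst-Case Complexity Analysis for Non-Monotone Line Searches*, arXiv:1911.06072, 2019.
8. Mascarenhas, W. F., *Newton's Iterates Can Converge to Non-Stationary Points*, Mathematical Programming, Vol. 112, pp. 327–334, 2008.
9. Jarre, F., and Toint, P. L., *Simple Examples for the Failure of Newton's Method with Line Search for Strictly Convex Minimization*, Mathematical Programming, Vol. 158, pp. 23–34, 2016.
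10. Dai, Y. H., *A Perfect Example for the BFGS Method*, Mathematical Programming, Vol. 138, pp. 501–530, 2013.
11. de Klerk, E., Glineur, F., and Taylor, A. B., *On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions*, Optimization Letters, Vol. 11, pp. 1185–1199, 2017.
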